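# Reversible Markov chains without a spectral gap and efficiency of symmetrized empirical estimators

Claude

*Autonomous unpublished manuscript*

Consider a stationary reversible Markov chain and the expectation of an integrable function of two successive observations. The symmetrized empirical estimator is known to be efficient if the chain is Harris recurrent with a spectral gap and the function is square-integrable. We prove that, for an ergodic chain, it is efficient as soon as it is asymptotically normal at rate $n^{1/2}$ up to a slowly varying factor. The asymptotic variance may be infinite, in which case the least favourable direction depends on $n$. Two further results hold for every stationary reversible chain and every sample size. For square-integrable functions, the variance of the estimator is at most $\kappa\approx1.139$ times the Cramér–Rao bound, and $\kappa$ is the best constant. For integrable functions, its mean absolute error is minimax up to a factor 48 on neighbourhoods defined by bounds on the density ratio and the Fisher information.

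*Keywords:* convolution theorem; Cramér–Rao bound; infinite asymptotic variance; local minimax risk; martingale approximation

## 1. Introduction

Let $X_0,\dots,X_n$ be observations from a stationary Markov chain with transition distribution $Q$ and invariant distribution $\pi$. Suppose that the chain is known only to be *reversible*, so that $m(dx,dy)=\pi(dx)Q(x,dy)$ is symmetric. For $f\in L_1(m)$, an unbiased estimator of $mf=\int f\,dm$ is the *symmetrized empirical estimator*

$$E_n^sf=\frac1{2n}\sum_{i=1}^n\{f(X_{i-1},X_i)+f(X_i,X_{i-1})\}.$$

Greenwood and Wefelmeyer (1999, Theorem 2) prove that it is regular and efficient. They assume that $f\in L_2(m)$, that the chain is positive Harris recurrent, and that $Q^j$ converges to $\pi$ in the operator norm of $L_2(\pi)$.

We replace these conditions by ergodicity and asymptotic normality of the estimator itself:

$$\frac n{b_n}(E_n^sf-mf)\Rightarrow N(0,1),\qquad b_n^2/n\ \text{slowly varying}.$$

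Theorem 1 shows that the estimator is then regular and efficient at rate $n/b_n$. No second moment and no mixing condition are needed. The local model consists of the usual perturbations of order $n^{-1/2}$ and one further direction, depending on $n$, which is needed only if $b_n^2/n\to\infty$. Normal limits of the latter kind occur for Metropolis–Hastings chains; see Zhao *et al.* (2010) and Longla *et al.* (2012). An example shows that slow variation cannot be omitted.

We then drop ergodicity and asymptotic normality as well, and fix $n$. For $f\in L_2(m)$, Theorem 2 gives

$$\operatorname{var}E_n^sf\le\kappa C_n,\qquad \kappa=\sup_{t>0}\frac{(2+t)(t-1+e^{-t})}{t^2}\approx1.139,$$

where $C_n$ is the Cramér–Rao bound of the stationary reversible model. The constant is sharp. For $f\in L_1(m)$, Theorem 3 shows that the mean absolute error is minimax, up to a factor 48, on an explicit neighbourhood of each chain.

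Efficient estimation for Markov chains has been extended to parametric marginals (Kessler *et al.* 2001; Penev *et al.* 2004) and to functions of more than two observations (Schick and Wefelmeyer 2002), under geometric ergodicity conditions. Mou *et al.* (2021) obtain non-asymptotic local lower bounds in terms of a mixing time. Sueishi (2026) proves a convolution theorem for strongly mixing processes with a central limit theorem at rate $n^{1/2}$ and convergent variances. The alternatives in that construction need not be Markov or reversible, so they give no bound for our smaller model. We know of no earlier efficiency result for reversible chains with infinite asymptotic variance.

Several of our tools come from elsewhere. We perturb $m$ rather than $Q$, following Bickel and Kwon (2001) and, for reversible chains, Greenwood *et al.* (2001). Combined with the argument of Kipnis and Varadhan (1986), this quickly settles the case of finite asymptotic variance. Lemma 4 is a version, for general norming constants, of a result of Peligrad and Utev (2016). The resolvent of characteristic functions in Lemma 5 is used by Brown *et al.* (2026) to solve the Poisson equation under a central limit theorem at rate $n^{1/2}$. The number $1/\kappa$ appears in Chipman *et al.* (1968) as the least efficiency of the sample mean for a positively correlated first-order autoregression. The main new step is to construct a least favourable reversible perturbation from the error of the estimator itself (Lemmas 3 and 6).

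Section 2 describes the local model. Section 3 treats asymptotic efficiency, and Section 4 treats fixed sample size. All lemmas are proved in Section 5.

## 2. Local model and information

The state space is an arbitrary measurable space. Unless stated otherwise the chain is stationary and reversible, so the law $P_n$ of $(X_0,\dots,X_n)$ is invariant under reversal of the path. We write $\mathsf E$ for expectation and $N$ for a standard normal variable. For a function $F(x,y)$ put

$$S_nF=\sum_{i=1}^nF(X_{i-1},X_i),\qquad QF(x)=\int Q(x,dy)F(x,y),\qquad DF(x,y)=F(x,y)-QF(x).$$

Let $F^s$ and $F^a$ be the symmetric and antisymmetric parts of $F$. Then $E_n^sf=S_nf^s/n$. For $h$ in

$$H=\{h\in L_2(m):Qh=0\},$$

the sums $S_nh$ form a martingale, and $\|S_nh\|_2^2=n\,mh^2$.

Let $G$ be the space of bounded symmetric functions $g$ with $mg=0$. If $g\in G$ and $\|g\|_\infty<1$, then $m_g=(1+g)m$ is a symmetric law with marginal $(1+Qg)\pi$. It belongs to the reversible chain with transition distribution

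$$Q_g(x,dy)=Q(x,dy)\frac{1+g(x,y)}{1+Qg(x)}.$$

We have $m_gf-mf=m(fg)$, and the stationary law $P_{n,g}$ of the observations has density

$$\frac{dP_{n,g}}{dP_n}=\{1+Qg(X_0)\}\prod_{i=1}^n\Big\{1+\frac{Dg(X_{i-1},X_i)}{1+Qg(X_{i-1})}\Big\}.\tag{2.1}$$

The score of $t\mapsto P_{n,tg}$ at $0$ is $Qg(X_0)+S_nDg$. With $J(g)=m(Dg)^2=mg^2-\pi(Qg)^2$, the *Fisher information* is

$$I_n(g)=\pi(Qg)^2+nJ(g)=mg^2+(n-1)J(g).\tag{2.2}$$

For $f\in L_1(m)$ define

$$\sigma^2=\sup\{(m(fg))^2:g\in G,\ J(g)\le1\}\in[0,\infty].$$

This is positive unless $f^s$ is almost surely constant.

**Lemma 1.** *Let $g_n\in G$ with $\|g_n\|_\infty\to0$ and $nJ(g_n)$ bounded. Suppose that $S_n(Dg_n)^2$ converges in probability to a constant $q$. Then*

$$\log\frac{dP_{n,g_n}}{dP_n}=S_nDg_n-\frac q2+o_{P_n}(1),\qquad S_nDg_n\Rightarrow q^{1/2}N.$$

A *local model* is a family of such sequences $(g_n)$. An estimator $T_n$ is *regular* in it, with rate $r_n$ and limit $L$, if $r_n(T_n-m_{g_n}f)\Rightarrow L$ under $P_{n,g_n}$ for each sequence in the family. It is *efficient* if, in addition, $L$ is centred normal and is a convolution factor of the limit of every estimator that is regular with that rate.

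We use two theorems of Hájek (1970, 1972); see van der Vaart and Wellner (1996, Section 3.11). Suppose that laws $P_{n\theta}$, $\theta\in\mathbb R$, satisfy

$$\log(dP_{n\theta}/dP_{n0})=\theta\Delta_n-\theta^2/2+o_{P_{n0}}(1),\qquad\Delta_n\Rightarrow N.$$

Let $U_n$ be statistics and $a\in\mathbb R$. By the *convolution theorem*, if $U_n-a\theta\Rightarrow L$ under $P_{n\theta}$ for every $\theta$, then $L$ is distributed as $aN+M$ with $M$ independent of $N$. The *minimax theorem* applies to arbitrary $U_n$. For every bounded continuous nondecreasing $\ell\ge0$,

$$\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{|\theta|\le c}\mathsf E_{n\theta}\,\ell(|U_n-a\theta|)\ge\mathsf E\,\ell(|aN|).\tag{2.3}$$

We need two more facts about reversible chains. The second turns a statistic into a perturbation.

**Lemma 2.** *If $F\in L_2(m)$ is antisymmetric, then $\|S_nF\|_2\le2n^{1/2}\|F\|_2$.*

**Lemma 3.** *Let $\xi$ be a bounded function of $X_0,\dots,X_k$ which is invariant under reversal of the path. Put*

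$$g(x,y)=\frac1k\sum_{i=1}^k\mathsf E(\xi-\mathsf E\xi\mid X_{i-1}=x,\ X_i=y).$$

*Then $g$ has a version in $G$ with $\|g\|_\infty\le2\|\xi\|_\infty$, and*

$$m(Fg)=k^{-1}\operatorname{cov}(\xi,S_kF)\qquad\text{for }F\in L_1(m).\tag{2.4}$$

*Moreover, $S_kDg$ is the orthogonal projection of $\xi$ onto $\{S_kh:h\in H\}$, and $I_k(g)\le2\operatorname{var}\xi$.*

## 3. Asymptotic normality and efficiency

Fix $f\in L_1(m)$.

**Assumption 1.** *The stationary sequence $X_0,X_1,\dots$ is ergodic.*

**Assumption 2.** *There are $b_n>0$ such that $b_n^2/n$ is slowly varying and*

$$Z_n=\frac n{b_n}(E_n^sf-mf)\Rightarrow N.$$

Slow variation implies that $b_n\to\infty$, that $b_n/n\to0$, and that

$$b_{j_n}^2/b_n^2\to\tau\quad\text{whenever }j_n/n\to\tau\in(0,\infty);\tag{3.1}$$

see Bingham *et al.* (1987, Theorem 1.2.1 and Proposition 1.3.6).

The variables $Z_n$ need not have second moments, so we truncate them. For fixed $a$, the expectation of $\exp\{Z_n^21(|Z_n|\le a)/4\}$ converges to a limit not exceeding $2^{1/2}$. Hence we can choose $a_n\to\infty$ so slowly that

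$$Y_n=Z_n1(|Z_n|\le a_n)\quad\text{satisfies}\quad\sup_n\mathsf E\exp(Y_n^2/4)<\infty.\tag{3.2}$$

Then $P_n(Y_n\ne Z_n)\to0$, and all moments and exponential moments of $Y_n$ converge to those of $N$. The next three lemmas hold under Assumption 2.

**Lemma 4.** *For continuous $\phi$ of polynomial growth, $\mathsf E\{\phi(Y_n)\mid X_0\}\to\mathsf E\phi(N)$ in $L_1$.*

**Lemma 5.** *There are $h_n\in H$ such that*

(a) $\|S_nh_n-Y_n\|_2\to0$, *and hence* $n\,mh_n^2\to1$;

(b) $b_nh_n^s\to f^s-mf$ *in* $L_1(m)$;

(c) $n\,m(r^{-1/2}h_{\lfloor n/r\rfloor}-h_n)^2\to0$ *for each positive integer* $r$;

(d) $S_nh_n^2\to1$ *in* $L_1$.

A martingale approximation alone does not give efficiency. The martingale must also be the score of a reversible perturbation, and this perturbation must move $mf$ by the right amount.

**Lemma 6.** *There are $s_n\in G$ such that*

$$\|s_n\|_\infty\to0,\qquad n\,m(Ds_n-h_n)^2\to0,\qquad m(fs_n)=b_n/n\ \text{ for large }n.$$

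*In particular, $I_n(s_n)\to1$.*

Our local model consists of the sequences

$$g_n=\theta s_n+n^{-1/2}g,\qquad\theta\in\mathbb R,\ g\in G.\tag{3.3}$$

Put $\rho(g)=m(fg)/\sigma$, with $\rho=0$ if $\sigma=\infty$, and $q(\theta,g)=\theta^2+2\theta\rho(g)+J(g)$.

**Theorem 1.** *Let $f\in L_1(m)$, and let Assumptions 1 and 2 hold. Then $b_n^2/n\to\sigma^2\in(0,\infty]$. For each sequence (3.3),*

$$\log\frac{dP_{n,g_n}}{dP_n}=\theta Z_n+n^{-1/2}S_nDg-\tfrac12q(\theta,g)+o_{P_n}(1),\tag{3.4}$$

$$\theta Z_n+n^{-1/2}S_nDg\Rightarrow q(\theta,g)^{1/2}N.\tag{3.5}$$

*The estimator $E_n^sf$ is regular and efficient in this local model, with rate $n/b_n$ and limit $N$. Moreover, for every estimator $T_n$ and every $\ell$ as in (2.3),*

$$\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{|\theta|\le c}\mathsf E_{n,\theta s_n}\,\ell\Big(\frac n{b_n}|T_n-m_{\theta s_n}f|\Big)\ge\mathsf E\,\ell(|N|).$$

**Proof.** We may replace $f$ by $f^s-mf$. Then $f\ne0$ by Assumption 2, so $\sigma>0$. For $g\in G$, Lemma 5(b) gives

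$$m(fg)=\lim b_nm(h_n^sg)=\lim b_nm(h_nDg).$$

The Cauchy–Schwarz inequality and $n\,mh_n^2\to1$ yield $\sigma^2\le\liminf b_n^2/n$. If $\sigma$ is finite, Lemma 6 gives

$$b_n^2/n=n(m(fs_n))^2\le\sigma^2nJ(s_n)\to\sigma^2.$$

Thus $b_n^2/n\to\sigma^2$ in both cases.

Next we show that

$$n^{-1/2}S_n(h_nDg)\to\rho(g)\quad\text{in }L_1.\tag{3.6}$$

Write $h_nDg=h_n^sg+h_n^ag-h_nQg$, with $Qg$ evaluated at the first argument. The second term is antisymmetric, and the third is in $H$. Both have $L_2(m)$ norm $O(n^{-1/2})$. By Lemma 2 and the martingale property, their sums are bounded in $L_2$. For the first term, Lemma 5(b) and the ergodic theorem give

$$n^{-1/2}S_n(h_n^sg)=\frac{n^{1/2}}{b_n}\cdot\frac1nS_n(b_nh_n^sg)\to\rho(g)\quad\text{in }L_1.$$

This proves (3.6).

By Lemma 5(d), (3.6) and the ergodic theorem, $S_n(\theta h_n+n^{-1/2}Dg)^2\to q(\theta,g)$ in $L_1$. Lemma 6 and the Cauchy–Schwarz inequality allow us to replace $h_n$ by $Ds_n$, so $S_n(Dg_n)^2\to q(\theta,g)$. Also $S_nDs_n=Z_n+o_{P_n}(1)$ by Lemmas 5(a) and 6. Lemma 1 now gives (3.4) and (3.5).

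Since (3.5) holds for all $\theta$ and $g$, the variable $Z_n$ and the log-likelihood ratio are jointly asymptotically normal, with covariance $\theta+\rho(g)$. By Le Cam's third lemma, $Z_n\Rightarrow N+\theta+\rho(g)$ under $P_{n,g_n}$. On the other hand,

$$\frac n{b_n}(m_{g_n}f-mf)=\theta+\frac{n^{1/2}}{b_n}m(fg)\to\theta+\rho(g).$$

Hence $E_n^sf$ is regular with limit $N$. Efficiency and the last assertion follow from the convolution and minimax theorems, applied to $P_{n,\theta s_n}$ with $U_n=(n/b_n)(T_n-mf)$ and $a=1$. $\square$

At the classical rate, the direction $s_n$ is not needed. Let $H_0$ be the closure of $\{Dg:g\in G\}$ in $H$.

**Corollary.** *Let Assumption 1 hold, and let $f\in L_1(m)$ with $f^s$ not almost surely constant. Consider the local model of all sequences $n^{-1/2}g$, $g\in G$. An estimator that is regular with rate $n^{1/2}$ exists if and only if $\sigma^2<\infty$. In that case $E_n^sf$ is regular and efficient, and*

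$$\big\|n^{1/2}(E_n^sf-mf)-n^{-1/2}S_nh_f\big\|_2\to0,\tag{3.7}$$

*where $h_f\in H_0$ is the canonical gradient, defined by $m(h_fDg)=m(fg)$ for $g\in G$.*

**Proof.** Let $\sigma<\infty$. The Riesz theorem provides $h_f$, with $\|h_f\|_2=\sigma$. Since $m(h_f^sg)=m(h_fDg)=m(fg)$ for all $g\in G$, we have $h_f^s=f^s-mf$. The sum of $(Dg)^a(x,y)=\frac12\{Qg(y)-Qg(x)\}$ telescopes, so Lemma 2 gives

$$\limsup_n n^{-1/2}\|S_nh_f^a\|_2\le2\inf_{g\in G}\|h_f-Dg\|_2=0.$$

This proves (3.7). By the central limit theorem for stationary ergodic martingale differences, Assumption 2 holds with $b_n=\sigma n^{1/2}$. Theorem 1 then shows that $E_n^sf$ is regular with rate $n^{1/2}$ and limit $\sigma N$.

Now let $\sigma$ be arbitrary, and let $\chi$ be the characteristic function of the limit of a regular estimator. If $J(g)=0$, then $g(x,y)=Qg(x)=Qg(y)$ almost surely, and $g=0$ by ergodicity. Hence $\sigma$ is the supremum of $a=m(fg)$ over $g\in G$ with $J(g)=1$. For each such $a$, Lemma 1 and the convolution theorem show that $\chi(t)e^{a^2t^2/2}$ is a characteristic function. If $\sigma=\infty$, this forces $\chi(t)=0$ for $t\ne0$, which is impossible. If $\sigma<\infty$, Lévy's continuity theorem extends the statement to $a=\sigma$, which is efficiency. $\square$

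The Cramér–Rao inequality gives $\operatorname{var}E_n^sf\ge(m(fg))^2/I_n(g)$. Together with (3.7), this shows that $n\operatorname{var}E_n^sf\to\sigma^2$ for ergodic chains, whether the limit is finite or not. Under the conditions of Greenwood and Wefelmeyer (1999) the covariances are summable, so $\sigma^2<\infty$. Expansion (3.7) is then their criterion for a regular and efficient estimator.

**Remark.** For positive Harris recurrent chains, the start need not be stationary. Let $X_0$ have a fixed law $\mu$ under $Q$ and under the alternatives. The first factor in (2.1), which tends to $1$, then disappears. The Cesàro means of $\mu Q^j$ converge to $\pi$ in total variation (Meyn and Tweedie 1993, Chapter 13). Given $\eta>0$, we can therefore shift the path by a bounded independent random time so that its law is within $\eta$ of the stationary law.

The shift alters boundedly many summands of $S_nDg_n$, of the log-likelihood ratio and of $Z_n$. Those of the first two tend to $0$ uniformly. Those of $Z_n$ tend to $0$ in probability outside an event of probability at most $\eta$, since $b_n\to\infty$. Hence (3.4) and (3.5) persist, and so do the assertions on regularity and efficiency.

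## 4. Fixed sample size

In this section Assumptions 1 and 2 are not made. For $f\in L_2(m)$ put

$$V_n=\operatorname{var}E_n^sf,\qquad C_n=\sup\{(m(fg))^2:g\in G,\ I_n(g)\le1\}.$$

The density of $P_{n,tg}$ and its derivative in $t$ are bounded near $t=0$. Hence $C_n$ is a Cramér–Rao bound: every estimator that is unbiased in the stationary reversible model has variance at least $C_n$. Let

$$K(t)=\frac{(2+t)(t-1+e^{-t})}{t^2},\qquad\kappa=\sup_{t>0}K(t).$$

Numerically, $\kappa\approx1.139$, attained near $t=2.69$.

**Theorem 2.** *For every stationary reversible chain, every $f\in L_2(m)$ and every $n\ge1$,*

$$C_n\le V_n\le\kappa C_n.$$

*No smaller constant has this property, even for chains with two states.*

**Proof.** The first inequality holds because $E_n^sf$ is unbiased. We may assume that $f$ lies in $\bar G$, the space of centred symmetric functions in $L_2(m)$, in which $G$ is dense.

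Define the contraction $A:\bar G\to L_2(\pi)$ by $Ag=Qg$. On centred functions its adjoint is $A^*w(x,y)=\frac12\{w(x)+w(y)\}$, and $AA^*=(1+Q)/2$. Thus $\Lambda=2A^*A-1$ is self-adjoint with spectrum in $[-1,1]$, and $\Lambda A^*=A^*Q$. Let $\nu$ be the spectral measure of $f$ for $\Lambda$. For $j\ge1$, reversibility gives

$$\mathsf Ef(X_0,X_1)f(X_j,X_{j+1})=\langle Af,Q^{j-1}Af\rangle=\int\frac{1+\lambda}2\lambda^{j-1}\,\nu(d\lambda).$$

Summing, we obtain $V_n=\int v_n\,d\nu$, where $v_n(1)=1$ and

$$n^2v_n(\lambda)=\frac{2n}{1-\lambda}-\frac{(1+\lambda)(1-\lambda^n)}{(1-\lambda)^2},\qquad\lambda<1.\tag{4.1}$$

By (2.2), $I_n(g)=\langle g,\{n-(n-1)A^*A\}g\rangle$. The operator in braces is at least $1$. Inverting it gives $C_n=\int c_n\,d\nu$, where

$$c_n(\lambda)=\frac2{n(1-\lambda)+1+\lambda}.$$

At $\lambda=\pm1$ we have $v_n=c_n$. For $|\lambda|<1$ write $\lambda=(2n-t)/(2n+t)$ with $t>0$. Then

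$$\frac{v_n(\lambda)}{c_n(\lambda)}=\frac{(2+t)(t-1+\lambda^n)}{t^2}.\tag{4.2}$$

If $\lambda\ge0$, then $\lambda^n\le e^{-t}$, because $(1-z)/(1+z)\le e^{-2z}$ for $z\ge0$. The same bound is trivial if $\lambda<0$ and $n$ is odd. In these cases (4.2) is at most $K(t)$. If $\lambda<0$ and $n$ is even, then $t>2n\ge4$ and $\lambda^n\le\{(t-4)/(t+4)\}^2$. In this case (4.2) is at most

$$1+\frac{2t}{(t+4)^2}\le\frac98<1+e^{-2}=K(2).$$

Hence $v_n\le\kappa c_n$ on $[-1,1]$, and $V_n\le\kappa C_n$.

For sharpness, take the chain on $\{-1,1\}$ with holding probability $(1+\lambda)/2$, and $f(x,y)=x+y$. Then $\nu$ is concentrated at $\lambda$. For $\lambda=(2n-t)/(2n+t)$ and $n\to\infty$, the ratio (4.2) tends to $K(t)$. $\square$

**Example.** Let the state be $x=(x_1,x_2,\dots)$. Let the coordinates evolve as independent stationary Gaussian autoregressions with variance $1$ and coefficients $\lambda_l=1-1/l$. This chain is reversible and ergodic and has no spectral gap. For $0<\alpha\le1$ take

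$$f(x,y)=\sum_l\beta_lx_l,\qquad\beta_l^2(1+\lambda_l)/2=l^{-1-\alpha}.$$

Then $\nu$ has mass $l^{-1-\alpha}$ at $\lambda_l$, and $Z_n$ is exactly standard normal for $b_n=nV_n^{1/2}$. By (4.1) and the last proof,

$$c_n(\lambda_l)=\frac{2l}{n-1+2l},\qquad v_n(\lambda_l)\le\min(\kappa,2l/n).$$

For $\alpha=1$, these relations and $C_n\le V_n$ give $b_n^2\sim2n\log n$. By Theorem 1, the estimator is efficient at rate $\{n/(2\log n)\}^{1/2}$. By the Corollary, no estimator is regular at rate $n^{1/2}$.

For $\alpha<1$, dominated convergence for Riemann sums gives

$$n^\alpha C_n\to\int_0^\infty\frac{2t^{\alpha-1}}{2+t}\,dt,\qquad n^\alpha V_n\to\int_0^\infty\frac{2t^{\alpha-1}}{2+t}K(t)\,dt.$$

Since $K>1$, the limit of $V_n/C_n$ exceeds $1$. No $s_n\in G$ can then satisfy both $I_n(s_n)\to1$ and $m(fs_n)=b_n/n$. Thus asymptotic normality without slow variation does not suffice for the conclusions of Section 3.

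We turn to arbitrary estimators and $f\in L_1(m)$. Consider the neighbourhood

$$B_n=\{g\in G:\|g\|_\infty\le\tfrac12,\ I_n(g)\le1\}.$$

In the manner of Donoho and Liu (1991), we compare the maximal risk on $B_n$ with a modulus of continuity:

$$R_n(T)=\sup_{g\in B_n}\mathsf E_{n,g}|T-m_gf|,\qquad\omega_n=\sup_{g\in B_n}|m(fg)|.$$

**Theorem 3.** *For every stationary reversible chain, every $f\in L_1(m)$ and every $n\ge1$,*

$$\tfrac18\,\omega_n\le\inf_TR_n(T)\le R_n(E_n^sf)\le6\,\omega_n.$$

*The infimum is over all estimators, including those that depend on the centre $m$.*

**Proof.** Let $g\in B_n$ and $\gamma=g/2$. By (2.1) and $\log(1+z)\le z$, the Kullback–Leibler divergence of $P_{n,\gamma}$ from $P_n$ is at most

$$\pi(Q\gamma)^2+n\,m\Big\{\frac{(D\gamma)^2}{1+Q\gamma}\Big\}\le\frac43I_n(\gamma)\le\frac13.$$

By Pinsker's inequality, the minimum of the two laws has mass at least $1/2$. The sum of the risks of any $T$ at $0$ and $\gamma$ is therefore at least $|m(f\gamma)|/2=|m(fg)|/4$. This proves the lower bound.

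For the upper bound, fix $g\in B_n$. Write $J'$ and $I_n'$ for the quantities in (2.2) computed under $m_g$. Apply Lemma 3 to the chain $Q_g$, with $k=n$ and $\xi=\operatorname{sign}(E_n^sf-m_gf)$. We obtain a symmetric $g'$ with $m_gg'=0$, $\|g'\|_\infty\le2$, $I_n'(g')\le2$ and

$$\mathsf E_{n,g}|E_n^sf-m_gf|=m_g(fg')=m(f\zeta),\qquad\zeta=(1+g)g'.$$

Here $\zeta\in G$, $\|\zeta\|_\infty\le3$ and $m\zeta^2\le\frac32m_gg'^2$. With $u=Qg$ and $u'=Q_gg'$, both evaluated at the first argument,

$$\zeta-(1+u)u'=(1+g)(g'-u')+u'(g-u).$$

Now $J(\zeta)^{1/2}$ is the $L_2(m)$ distance of $\zeta$ from the functions of the first argument. Therefore

$$J(\zeta)^{1/2}\le\{\tfrac32J'(g')\}^{1/2}+2J(g)^{1/2}.$$

By (2.2) and the triangle inequality in $\mathbb R^2$,

$$I_n(\zeta)^{1/2}\le\{\tfrac32I_n'(g')\}^{1/2}+2I_n(g)^{1/2}\le3^{1/2}+2.$$

Hence $\zeta/6\in B_n$, and $m(f\zeta)\le6\omega_n$. $\square$

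## 5. Proofs of the lemmas

**Proof of Lemma 1.** Put $p_n=Dg_n/(1+Qg_n)$. Then $p_n\in H$ and $\|p_n\|_\infty\to0$. Further, $n\,m(p_n-Dg_n)^2\to0$, and $S_np_n^2\to q$ in probability. A Taylor expansion of the logarithm of (2.1) gives the first assertion.

The martingale $S_nDg_n$ has increments tending to $0$ uniformly, and their sum of squares tends to the constant $q$. This implies the second assertion (Hall and Heyde 1980, Theorem 3.2 and the remarks following it). $\square$

**Proof of Lemma 2.** We use a forward–backward decomposition as in Lyons and Zheng (1988):

$$2F(x,y)=DF(x,y)-DF(y,x)+QF(x)-QF(y).$$

We have $DF\in H$ and $\|DF\|_2\le\|F\|_2$. By reversibility, the sums of the first two terms each have norm at most $n^{1/2}\|F\|_2$. The remaining sum telescopes and has norm at most $2\|F\|_2$. $\square$

**Proof of Lemma 3.** Reversal of the path turns the $i$th term at $(x,y)$ into the $(k+1-i)$th term at $(y,x)$. Hence $g$ is symmetric almost surely, and we can choose a version which is symmetric and bounded by $2\|\xi\|_\infty$ everywhere. Conditioning each summand of $S_kF$ on its two arguments gives (2.4). In particular, $mg=0$.

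For $h\in H$,

$$\mathsf E(S_kDg\cdot S_kh)=k\,m(hDg)=k\,m(hg)=\mathsf E(\xi S_kh).$$

So $S_kDg$ is the projection of $\xi$, and also of $\xi-\mathsf E\xi$. This gives $kJ(g)\le\operatorname{var}\xi$. Jensen's inequality gives $mg^2\le\operatorname{var}\xi$. The bound on $I_k(g)$ follows from (2.2). $\square$

In the remaining proofs we replace $f$ by $f^s-mf$, so that $Z_n=S_nf/b_n$.

**Proof of Lemma 4.** Let $Y_n'$ be defined as $Y_n$, but from $X_n,\dots,X_{2n}$. With probability tending to $1$, we have $Y_n+Y_n'=(b_{2n}/b_n)Z_{2n}$. Hence $Y_n+Y_n'\Rightarrow2^{1/2}N$ by (3.1).

For real $t$ put $w_n(x)=\mathsf E(e^{tY_n}\mid X_0=x)$. Given $X_n$, the variables $Y_n$ and $Y_n'$ are independent. They have the same conditional law, because $Y_n$ is invariant under reversal. With the uniform integrability supplied by (3.2),

$$\pi w_n\to e^{t^2/2},\qquad\pi w_n^2=\mathsf Ee^{t(Y_n+Y_n')}\to e^{t^2}.$$

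Thus $w_n\to e^{t^2/2}$ in $L_2(\pi)$.

Every subsequence has a further subsequence along which this convergence holds almost surely for all rational $t$. Along it, the conditional law of $Y_n$ given $X_0$ converges weakly to the standard normal law, almost surely. This proves the lemma for bounded continuous $\phi$. The general case follows from (3.2) by truncation. $\square$

**Proof of Lemma 5.** Fix $\varepsilon\in(0,1)$. We first construct $h\in H$, depending on $n$ and $\varepsilon$, such that

$$\limsup_n\|S_nh-Y_n\|_2\le C\varepsilon,\qquad\limsup_nm|b_nh^s-f|\le\varepsilon^2m|f|.\tag{5.1}$$

Here and below, $C$ denotes constants not depending on $n$, $\varepsilon$ or $r$. Parts (a) and (b) then follow by letting $\varepsilon=\varepsilon_n\to0$ slowly enough.

*Construction of $h$.* Put $e(x,y)=\exp\{\mathrm i\varepsilon f(x,y)/b_n\}$ and $\Phi_j=\exp(\mathrm i\varepsilon S_jf/b_n)$. Define

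$$\psi(x)=\sum_{j=0}^\infty\frac1{n+1}\Big(\frac n{n+1}\Big)^j\mathsf E(\Phi_j\mid X_0=x).$$

Then $|\psi|\le1$. By the Markov property, $\int Q(x,dy)e(x,y)\psi(y)=\psi(x)-\{1-\psi(x)\}/n$. Hence

$$d(x,y)=e(x,y)\psi(y)-\psi(x)+\{1-\psi(x)\}/n$$

satisfies $Qd=0$. We take

$$h(x,y)=\varepsilon^{-1}\operatorname{Im}\{\overline{\psi(x)}\,d(x,y)\}.$$

With $j(\tau)=\lfloor\tau/\log(1+1/n)\rfloor$ we can write

$$\psi(X_0)=\int_0^\infty e^{-\tau}\,\mathsf E(\Phi_{j(\tau)}\mid X_0)\,d\tau.$$

For each $\tau>0$, (3.1) and Lemma 4 show that the conditional expectation tends to $e^{-\varepsilon^2\tau/2}$ in $L_1$. By dominated convergence and boundedness,

$$\psi\to c=(1+\varepsilon^2/2)^{-1}\quad\text{in }L_4(\pi).\tag{5.2}$$

In particular, $\delta_n=\|1-\psi\|_4\to1-c\le\varepsilon^2/2$.

*First bound in (5.1).* Write $d_i=d(X_{i-1},X_i)$ and $U_j=\Phi_j\psi(X_j)$. Consider the martingale

$$M_j=\sum_{i=1}^j\Phi_{i-1}d_i=U_j-\psi(X_0)+\frac1n\sum_{i=1}^j\Phi_{i-1}\{1-\psi(X_{i-1})\}.$$

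The maximum over $j\le n$ of the modulus of the last term has $L_4$ norm at most $\delta_n$. Therefore

$$\|M_n-(e^{\mathrm i\varepsilon Z_n}-1)\|_4\le3\delta_n.\tag{5.3}$$

Assumption 2 gives $\|e^{\mathrm i\varepsilon Z_n}-1\|_4\to\|e^{\mathrm i\varepsilon N}-1\|_4\le C\varepsilon$. Hence $\limsup\|M_n\|_4\le C\varepsilon$. The inequalities of Doob and Burkholder (Hall and Heyde 1980, Theorems 2.2 and 2.10) yield

$$\Big\|\max_{j\le n}|U_j-1|\Big\|_4\le C\|M_n\|_4+2\delta_n,\qquad\Big\|\sum_{i=1}^n|d_i|^2\Big\|_2\le C\|M_n\|_4^2.$$

Since $|\Phi_j|=1$, we have $|\Phi_j-\overline{\psi(X_j)}|=|U_j-1|$. By orthogonality of martingale differences and the Cauchy–Schwarz inequality,

$$\limsup_n\mathsf E\Big|M_n-\sum_{i=1}^n\overline{\psi(X_{i-1})}\,d_i\Big|^2=\limsup_n\mathsf E\sum_{i=1}^n|U_{i-1}-1|^2|d_i|^2\le C\varepsilon^4.$$

Taking imaginary parts and using (5.3), we find

$$\limsup_n\|S_nh-\varepsilon^{-1}\sin(\varepsilon Z_n)\|_2\le C\varepsilon.$$

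By (3.2),

$$\|\varepsilon^{-1}\sin(\varepsilon Z_n)-Y_n\|_2\to\|\varepsilon^{-1}\sin(\varepsilon N)-N\|_2\le C\varepsilon^2.$$

This proves the first bound.

*Second bound in (5.1).* We have

$$\varepsilon h(x,y)=\operatorname{Im}\{\overline{\psi(x)}e(x,y)\psi(y)\}-n^{-1}\operatorname{Im}\psi(x).$$

Because $e$ is symmetric,

$$\Big|h^s(x,y)-\varepsilon^{-1}\sin\{\varepsilon f(x,y)/b_n\}\operatorname{Re}\{\overline{\psi(x)}\psi(y)\}\Big|\le\frac1{n\varepsilon}.$$

Now use $b_n\to\infty$, $b_n/n\to0$, (5.2) and dominated convergence. They give $b_nh^s\to c^2f$ in $L_1(m)$. Since $1-c^2\le\varepsilon^2$, the second bound follows.

*Part (c).* Fix $r$ and put $k=\lfloor n/r\rfloor$. A superscript $(j)$ indicates that a statistic is computed from the block $X_{(j-1)k},\dots,X_{jk}$. Fewer than $r$ transitions lie outside the $r$ blocks, and $\|h_k\|_2\to0$. So by (a),

$$\Big\|r^{-1/2}S_nh_k-r^{-1/2}\sum_{j=1}^rY_k^{(j)}\Big\|_2\to0.$$

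By (3.1), $r^{-1/2}\sum_jY_k^{(j)}-Y_n\to0$ in probability. This difference is bounded in $L_4$, so it also tends to $0$ in $L_2$. Using (a) again, we obtain $\|S_n(r^{-1/2}h_k-h_n)\|_2\to0$, which is (c).

*Part (d).* Let $W_k$ be the sum of the squared increments of the martingale $\mathsf E(Y_k\mid X_0,\dots,X_i)$, $i=0,\dots,k$. By the Cauchy–Schwarz inequality and (a),

$$\mathsf E|W_k-S_kh_k^2|\le\|Y_k-S_kh_k\|_2\,\|Y_k+S_kh_k\|_2\to0.$$

Together with (c), this gives

$$\mathsf E\Big|S_nh_n^2-\frac1r\sum_{j=1}^rW_k^{(j)}\Big|\to0.$$

By Lemma 4, $\mathsf E(W_k\mid X_0)=\operatorname{var}(Y_k\mid X_0)\to1$ in $L_1$. By Burkholder's inequality and (3.2), $\mathsf EW_k^2\le C$. The variables $W_k^{(j)}-\mathsf E(W_k^{(j)}\mid X_{(j-1)k})$, $j=1,\dots,r$, are martingale differences. Hence

$$\limsup_n\mathsf E|S_nh_n^2-1|\le Cr^{-1/2}.$$

Since $r$ is arbitrary, (d) follows. $\square$

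**Proof of Lemma 6.** Fix a positive integer $r$. Put

$$k=\lfloor n/r\rfloor,\qquad\xi=Z_k1(|Z_k|\le r^{1/4}),\qquad\eta_r^2=\mathsf EN^21(|N|>r^{1/4}).$$

The statistic $\xi$ is invariant under reversal. Let $g$ be the function given by Lemma 3, and put $s=r^{-1/2}g$. Then $s\in G$ and

$$\|s\|_\infty\le2r^{-1/4}.\tag{5.4}$$

By (2.4), (3.1) and Assumption 2,

$$\frac n{b_n}m(fs)=\frac{n\,b_k}{r^{1/2}k\,b_n}\,\mathsf E\xi^2\to1-\eta_r^2.\tag{5.5}$$

By (3.2), $\|\xi-Y_k\|_2\to\eta_r$. Since $S_kDg$ is the projection of $\xi$ onto a space containing $S_kh_k$, Lemma 5(a) gives

$$k^{1/2}\|Dg-h_k\|_2\le\|\xi-S_kh_k\|_2\to\eta_r.$$

With Lemma 5(c), it follows that

$$\limsup_nn^{1/2}\|Ds-h_n\|_2\le\eta_r.\tag{5.6}$$

Now let $r=r_n\to\infty$ slowly enough in (5.4)–(5.6). We obtain $s_n\in G$ with $\|s_n\|_\infty\to0$, $n\,m(Ds_n-h_n)^2\to0$ and $(n/b_n)m(fs_n)\to1$. Multiplying $s_n$ by constants tending to $1$ makes the last relation an equality for large $n$ and preserves the other two. Finally, $I_n(s_n)\to1$ by (2.2) and Lemma 5(a). $\square$
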